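# Curvature Sets the Rate: How Fast a $k$-Domain Adversary Reaches Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. showed that a domain discriminator with a linear last layer becomes Bayes optimal as the number $k$ of observed domains grows, because repeated draws of the same distribution give it extra heads. We ask how fast this happens. For two underlying distributions, the answer depends on the signs of the curvatures of the Bayes boundary.

For Gaussian representations in any dimension, the gap to the limit has order exactly $k^{-4/m}$, where $m$ is read off from the inertia of the log-likelihood ratio. For saddle-shaped $C^\alpha$ boundaries in $\mathbb R^3$ with $2<\alpha\le 6$, the worst-case gap is $k^{-4\alpha/(\alpha+2)+o(1)}$. This is polynomially smaller than the error of a triangulated boundary with $k$ facets, and polynomially larger than counting parameters suggests. The lower bound holds for every $\alpha>2$, so no finite smoothness guarantees the Gaussian rate.

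## 1 Introduction

Suppose a consortium pools cohorts from $k$ hospitals and wants a representation that hides each patient's hospital. It trains an adversary with one linear score per hospital, and the largest score is the adversary's guess. A single linear comparison can only separate two populations by a hyperplane. If many hospitals serve the same population, however, their scores can divide that population's territory among themselves and together follow a curved boundary.

This effect drives the limit theorem of Deng et al. [1]. Its proof uses a grid, and for a smooth boundary in $\mathbb R^p$ the grid's contribution to their error bound has order $k^{-3/(4p)}$. How much can the adversary really do with $k$ heads? Which property of the representation decides this?

**Approach.** With two populations, the adversary compares two maxima of affine functions. Every facet of its decision boundary comes from a *pair* of heads, so $k$ heads may produce about $k^2$ facets. A convex boundary gains nothing from this, whereas a saddle can use all of them. These facets share only $O(k)$ parameters, and we measure how much that rigidity costs.

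**Contributions.** Section 3.1 gives the exact order of the gap for every pair of nondegenerate Gaussians. Section 3.2 treats smooth boundaries in all dimensions, and improves on the convex rate whenever the curvatures have mixed signs. Section 3.3 contains the main result, a lower bound showing that this improvement is optimal in $\mathbb R^3$, the first dimension in which saddles occur. Complete proofs are in Supplementary Section A.

**Related Work.** The cells of a linear last layer form a power diagram [2]. Approximation of convex bodies by polytopes is classical [3], and corresponds here to the rate $k^{-4/(p-1)}$. Triangulating a quadratic saddle to accuracy $\epsilon$ takes $\Theta(1/\epsilon)$ triangles [4, 5], which corresponds to $k^{-2}$.

The saving from treating the two squares in $x^2-y^2$ separately is known in optimization [6], and the quadratic complexity of two crossing families along a saddle appears in Chazelle's polyhedron [7]. Our Gaussian upper bound is a homogeneous form of that idea. Recent work on differences of convex functions [8, 9] concerns function values. Here only the sign matters, which allows more constructions and makes lower bounds harder. For deep ReLU networks, approximation rates for smooth boundaries agree with parameter counting [10]. We show that this fails for a layer of heads.

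Our lower bound borrows the two-ends reduction from Kakeya theory [11], and sign-pattern counting and random sampling from discrete geometry [12].

## 2 Formal setup

We use the model of [1] with two underlying distributions $\mathcal D_1^*,\mathcal D_2^*$, each of probability at least $\mu_*>0$ under $\mu$. The seen domains $\mathcal D_1,\dots,\mathcal D_k$ are i.i.d. from $\mu$. Fix the encoder $\phi$ and the discriminator's base map $\zeta$. Assume that $Z=\zeta(\phi(x))\in\mathbb R^p$ has densities $\rho_1\ne\rho_2$ under the two distributions.

**Discriminator.** The last layer consists of $k$ affine functions of $Z$, called *heads*. Head $i$ has *type* $a$ if $\mathcal D_i=\mathcal D_a^*$. The largest head wins, with ties broken uniformly. The *cell* of a head is the open convex set on which it is strictly largest.

**Loss function.** The adversarial loss is $L_{\rm adv}=\sum_{i\le k}\mathbb P_{\mathcal D_i}(\text{head } i \text{ wins})$. The limit identified in [1, Theorem 3.1] is $\int\max(\rho_1,\rho_2)$, and we study the gap
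$$\Delta_k=\int\max(\rho_1,\rho_2)-\sup_{\text{heads}}L_{\rm adv}.$$
Call $Z$ *misclassified* if the winning type has the smaller density there. Put
$$e(k)=\inf\int_{\text{misclassified}}|\rho_1-\rho_2|,$$
where the infimum is over systems of distinct heads with at most $k$ of each type.

Tie-breaking among identical heads is no better than keeping the best copy, and an unwanted head can have its bias sent to $-\infty$. A Chernoff bound therefore gives
$$e(k)\le\Delta_k\le e(\lceil\mu_*k/2\rceil)\qquad\text{with probability at least }1-2e^{-\mu_*k/8}.$$
Every rate below thus also holds for $\Delta_k$, almost surely for all large $k$. Constants may depend on the densities.

## 3 Theoretical Results

### 3.1 Gaussian representations

For nondegenerate Gaussians, write $\log(\rho_1/\rho_2)=\tilde Z^\top\mathsf M\tilde Z$, where $\tilde Z=(Z,1)$ and $\mathsf M$ is symmetric. Let $\mathsf M$ have $n_+$ positive and $n_-$ negative eigenvalues. Both numbers are at least one.

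**Theorem 3.1.** *Let $m=\max(n_+,n_-)-1$. If $m=0$, then $e(k)=0$ for $k\ge2$. Otherwise $e(k)=\Theta(k^{-4/m})$.*

The exponent depends only on the larger index of inertia. Directions of the minority sign cost nothing extra, because they are handled by heads of the other type.

### 3.2 Smooth boundaries

We write $C^\alpha$ for functions with $\lceil\alpha\rceil-1$ derivatives, the highest being locally Hölder of order $\alpha+1-\lceil\alpha\rceil$.

**Assumption 3.1 (Curved boundary).** *Let $p\ge2$ and $\alpha>2$. The densities vanish outside a closed cube, on which $\rho_1-\rho_2$ agrees with some $h\in C^\alpha(\mathbb R^p)$. At each zero of $h$ in the cube, $\nabla h\ne0$, and the surface $\{h=0\}$ has $m$ principal curvatures of one strict sign and $p-1-m\le m$ of the other.*

**Theorem 3.2.** *Suppose Assumption 3.1 holds with $\alpha\le4$, or with $(p,m)=(3,1)$ and $\alpha\le6$. Then*
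$$c\,k^{-4/m}\le e(k)\le C\,k^{-\frac{4\alpha}{\alpha m+2(p-1-m)}}.$$

When all curvatures have the same sign, both exponents equal $4/(p-1)$. For a saddle in $\mathbb R^3$, the upper bound is $k^{-4\alpha/(\alpha+2)}$. Local approximation by quadrics would stop at $\alpha=3$. We reach $\alpha=6$ by showing that two one-parameter families of heads can match any saddle to fifth order.

### 3.3 Optimality for saddle boundaries

**Theorem 3.3.** *For every $\alpha>2$ there is a pair of densities satisfying Assumption 3.1 with $(p,m)=(3,1)$ such that, for all large $k$,*
$$e(k)\ge k^{-4\alpha/(\alpha+2)}\,e^{-C\sqrt{\log k}}.$$
*Hence $4\alpha/(\alpha+2)$ is the exact worst-case exponent for $2<\alpha\le6$.*

A piecewise polynomial boundary with $k$ coefficients achieves error $O(k^{-\alpha})$, and $\alpha>4\alpha/(\alpha+2)$. So the theorem cannot follow from the number of parameters alone.

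The proof perturbs $z=xy$ by small plateaus. Their heights are chosen so that any $t$ heads can reproduce only $O(t)$ of the heights in a neighbourhood. An accurate discriminator with few heads must have cells that meet the surface in long strips, increasing for one type and decreasing for the other. Since these strips cross, some $t$ of the heads reproduce nearly $t^2$ heights, a contradiction.

**Remark 3.1.** A Euclidean nearest-prototype rule is a system of heads, so all our lower bounds also apply to such rules.

## 4 Examples

The table collects the results for $p=3$.

| Bayes boundary | Order of $\Delta_k$ |
|---|---|
| Positive Gauss curvature, $C^\alpha$ with $\alpha>2$ | $k^{-2}$ |
| Saddle, $C^3$, worst case | $k^{-12/5+o(1)}$ |
| Saddle, $C^4$, worst case | $k^{-8/3+o(1)}$ |
| Saddle, $C^6$, worst case | $k^{-3+o(1)}$ |
| Saddle between two Gaussians | $k^{-4}$ |

The grid term of [1] has order $k^{-1/4}$ in this dimension.

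In even dimension $p\ge4$, the pair $\mathcal N(0,I),\mathcal N(0,2I)$ has gap of order $k^{-4/(p-1)}$. Exchanging the two variances in half of the coordinates changes it to $k^{-8/(p-2)}$.

## 5 Discussion

What the adversary gains from more domains depends on the shape of the representation as well as on its dimension. Several cases remain open. For saddles in $\mathbb R^3$ with $\alpha>6$, we only place the exponent between $3$ and $4\alpha/(\alpha+2)$. For non-Gaussian boundaries of mixed curvature in dimension $p\ge4$, our bounds do not match. With three or more underlying distributions, junctions between Bayes regions must also be approximated, and we have not treated them.

## Supplementary Section A: Proofs

Notation is local to each subsection.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Suppose $h=\rho_1-\rho_2$ is $C^2$ near a zero at which $\nabla h\neq0$. If its Hessian there is definite on an $m$-dimensional subspace of the tangent space, with $m\ge1$, then $e(k)\ge ck^{-4/m}$.*

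*Proof.* Choose coordinates $(x,y,z)\in\mathbb R^m\times\mathbb R^{p-1-m}\times\mathbb R$ so that, on a small box, the boundary is $z=f(x,y)$, with $\nabla_x^2f\preceq-cI$ and $|h|\ge c|z-f|$.

Fix $y$ and work in that slice. Take a cell whose type is correct above the graph. Let $U$ be its part in the layer $\epsilon\le z-f\le2\epsilon$, and let $V$ be its part where $z-f\le-\epsilon$.

Fix a point of $U$. By strong concavity, its midpoint with any point of $U$ at $x$-distance at least $C\sqrt\epsilon$ lies in $V$. Hence
$$\operatorname{vol}U\le C\epsilon^{1+m/2}+2^{m+1}\operatorname{vol}V.$$
The sets $V$ are misclassified, as is the part of the layer outside the sets $U$. On all of these, $|h|\ge c\epsilon$. Summing over cells and integrating over $y$, a system with error $E$ satisfies
$$c\epsilon\le Ck\epsilon^{1+m/2}+CE/\epsilon.$$
Take $\epsilon$ to be a small multiple of $k^{-2/m}$. ∎

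*Lower bound.* The quadratic $q=\log(\rho_1/\rho_2)$ changes sign along some segment, so it has a zero $Z_0$ with $\nabla q\ne0$. Tangent vectors $(v,0)$ at $Z_0$ form a complement to the isotropic vector $\tilde Z_0$ inside its $\mathsf M$-orthogonal hyperplane. On them, $\mathsf M$ therefore has inertia $(n_+-1,n_--1)$. The tangential Hessian of $h$ is a positive multiple of this form, so Lemma A.1 applies.

*Upper bound.* Write $q=|u|^2-|v|^2$, where the coordinates of $u\in\mathbb R^{n_+}$ and $v\in\mathbb R^{n_-}$ are independent linear forms in $\tilde Z$. If $m=0$, the heads $\pm u$ and $\pm v$ are exact.

Otherwise, use heads $\theta\cdot u$ of type 1 and $\theta'\cdot v$ of type 2, where $\theta,\theta'$ range over $O(k^{-1/m})$-nets of the two unit spheres, each of size at most $k$. The two maxima approximate $|u|$ and $|v|$ with relative error $\eta=O(k^{-2/m})$.

For large $k$, errors occur only in the cone $\mathcal E=\{|\log(|u|/|v|)|\le2\eta\}$. There $|q|\le C\eta|\tilde Z|^2$, so
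$$|\rho_1-\rho_2|\le|q|(\rho_1+\rho_2)\le C\eta|\tilde Z|^{-p-1}.$$
The measure $|\tilde Z|^{-p-1}dZ$ is solid angle in $\mathbb R^{p+1}$. Polar coordinates in $u$ and $v$ show that $\mathcal E$ has solid angle $O(\eta)$. The error is therefore $O(\eta^2)$. ∎

### A.2 Proof of Theorem 3.2

Since $h$ integrates to zero over the cube, it has an interior zero, and Lemma A.1 gives the lower bound. For the upper bound, put $d=p-1$ and let $S$ be the zero set of $h$ in the cube.

**Lemma A.2.** *On any cube of small side $\delta$ meeting $S$, some $O(\delta^{(1-\alpha/2)m})$ heads classify correctly outside an $O(\delta^\alpha)$-neighbourhood of $\{h=0\}$.*

*Proof.* Use affine coordinates $(w,z)$ centred at a point of $S$ in the small cube, where $w=(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$. Arrange that the surface is $z=f(w)$, with
$$f=Q+P+O(|w|^\alpha),\qquad Q=|x|^2-|y|^2.$$
Here $P$ collects the Taylor terms of degrees $3,\dots,\lceil\alpha\rceil-1$. A fixed rescaling $(w,z)\mapsto(w/\eta,z/\eta^2)$ makes the coefficients of $P$ as small as we like. By compactness, all constants are uniform over $S$.

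Let $D=5$ if $(p,m)=(3,1)$, and $D=3$ otherwise. Then $\alpha\le D+1$. Start from the families
$$a_u=2u\cdot x-|u|^2-z,\qquad b_v=2v\cdot y-|v|^2,\qquad |u|,|v|\le2.$$
For each monomial $x^Iy^J$ of degree at most $D$, introduce a parameter $\xi_{IJ}$ and apply the first available rule:

- If $|J|\le1$, add $\xi_{IJ}u^Iy^J$ to $a_u$.
- If $|I|\le1$, subtract $\xi_{IJ}x^Iv^J$ from $b_v$.
- If $D=5$ and $J=2$, add $\xi_{IJ}u^I(u^2-z)$ to $a_u$.
- If $D=5$ and $I=2$, subtract $\xi_{IJ}(z+v^2)v^J$ from $b_v$.

Some rule always applies, and the heads remain affine in $(x,y,z)$.

Put $F=\max_ua_u$ and $G=\max_vb_v$ on $\{|x|,|y|\le1,\ |z|\le2\}$. For small $\xi$, both problems are strongly concave, with interior maximizers that depend smoothly on $(x,y,z,\xi)$. Also $\partial_z(F-G)\le-1/2$. So $\{F=G\}$ is a graph $z=g_\xi(w)$, smooth in $(w,\xi)$, with $g_0=Q$.

At $\xi=0$ the maximizers are $u=x$ and $v=y$. On $z=Q$, each rule then contributes exactly its own monomial to $F-G$. The envelope theorem gives
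$$\partial g_\xi/\partial\xi_{IJ}\big|_{\xi=0}=x^Iy^J.$$
By the inverse function theorem, some small $\xi$ makes the degree-$D$ Taylor polynomial of $g_\xi$ equal to $Q+P$. Then $|g_\xi-f|=O(\delta^\alpha)$ over our cube.

On the cube, the maximizers vary over sets of diameter $O(\delta)$ in dimension at most $m$. Restrict $u$ and $v$ to $\delta^{\alpha/2}$-nets of these sets. This uses the stated number of heads. It changes $F$ and $G$ by $O(\delta^\alpha)$, because the gradients in $u$ and $v$ vanish at the maximizers. Since $|F-G|\ge|z-g_\xi|/2$, the sign is correct outside the stated neighbourhood. ∎

Two systems of heads can be joined along a hyperplane $\{\ell=0\}$ without extra heads. Add $K\ell$ to every head of the first system and let $K\to\infty$. The combined rule converges almost everywhere to the first rule on $\ell>0$ and to the second on $\ell<0$. By induction and dominated convergence, systems on the leaves of a dyadic subdivision can be joined with arbitrarily small extra error.

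Repeatedly subdivide the dyadic cubes that meet $S$, down to side $\delta$. This produces $O(\delta^{-d})$ leaves. Use one head on each leaf missing $S$, and Lemma A.2 on the others.

The number of heads is $O(\delta^{-(d-m)-\alpha m/2})$. The misclassified set has volume $O(\delta^\alpha)$, and $|h|=O(\delta^\alpha)$ on it. The error is thus $O(\delta^{2\alpha})$, and solving for $\delta$ in terms of $k$ proves the theorem. ∎

### A.3 Proof of Theorem 3.3

#### Heights that few heads can reproduce

Let $A=A_0+A_1x+A_2y+A_3z$ with $A_3\ne0$, and define
$$c(A)=(A_1A_2-A_0A_3)/A_3^2.$$
If the plane $A=0$ is written $z=\ell(x,y)$, then for suitable $x^*,y^*$,
$$xy-\ell(x,y)=(x-x^*)(y-y^*)-c(A).\tag{1}$$
Thus the plane is tangent to $z=xy+c(A)$. Given $s>0$, say that a set of heads *hits* an integer $j$ if two of them, $a$ and $b$, satisfy $|c(a-b)-sj|<s/2$.

**Lemma A.3.** *Let $\nu\ge50$ be an integer, $L=\nu^5$ and $s>0$. There are $\omega_1,\dots,\omega_\nu\in\{1,\dots,L\}$ such that, for every $t$, any $t$ heads hit $\omega_l$ for at most $15t$ indices $l$.*

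*Proof.* We may assume $1\le t\le\nu$. Which of $1,\dots,L$ are hit is determined by the signs of
$$A_1A_2-A_0A_3-(j+\tfrac12)sA_3^2,\qquad0\le j\le L,$$
as $A$ ranges over differences of heads. These are $t^2(L+1)$ quadratics in $4t$ variables.

By [12, Theorem 6.2.1], $N$ polynomials of degree at most $D$ in $V$ variables, with $N\ge V\ge2$, have at most $(50DN/V)^V$ sign patterns. Here this is at most $\nu^{28t}$. Each pattern hits at most $t^2\le\nu^2$ integers.

Choose the $\omega_l$ independently and uniformly. A given pattern hits at least $15t$ of them with probability at most $\nu^{15t}(\nu^{-3})^{15t}=\nu^{-30t}$. The total failure probability is at most $\sum_{t\ge1}\nu^{-2t}<1$. ∎

#### The densities

Let $\kappa$ be a large constant. For each large integer $n$, put
$$\delta=2^{-n},\quad H=\delta^\alpha,\quad\gamma=(\log(1/\delta))^{-1/2},\quad\Lambda=e^{1/\gamma}=\delta^{-\gamma},$$
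$$T=\lceil\Lambda^\kappa\rceil,\quad\nu=4T^2,\quad L=\nu^5,\quad s=H/L,\quad\epsilon=s/(L^2T).$$

Write $A\lesssim B$ if $A\le\Lambda^CB$ for all large $n$, where $C$ depends on $\alpha$ **but not on $\kappa$**. Write $A\approx B$ if this holds in both directions. Only finitely many such exponents $C$ occur below, and we take $\kappa$ large compared with all of them.

A *patch* is a square of the grid $\delta\mathbb Z^2$, and its *core* is the concentric square of half the side. Index the integers of Lemma A.3 by $(\mathbb Z/2T)^2$, and assign them periodically to patches as $\omega_P$.

Fix a smooth bump with values in $[0,1]$, supported inside the unit square and equal to $1$ on its core. Let $\chi_P$ be its rescaling to $P$. With $w=(x,y)$ and $J_n=[\frac1{n+1},\frac1n]\times[0,1]$, set
$$g_n=\sum_{P\subset J_n}s\,\omega_P\chi_P,\qquad g(w)=\sum_{n\ge n_0}\big(g_n(w)-g_n(-w)\big),\qquad f=xy+g.$$

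The bumps have disjoint supports, and their derivatives of order $l$ are $O(\delta^{\alpha-l})$. So $g\in C^\alpha$. For large $n_0$ its $C^2$ norm is small, so the graph of $f$ has negative Gauss curvature. Since $g$ is odd,
$$\rho_{1,2}=\tfrac1{64}\big(1\pm\tfrac18(z-f)\big)\quad\text{on }[-2,2]^3$$
are densities. They satisfy Assumption 3.1.

**Claim.** *For large $n$, every system with at most $k_n=\lfloor(T^2\delta\sqrt H)^{-1}\rfloor$ heads of each type has $\int_{\rm misclassified}|z-f|>\epsilon^2/T$.*

The theorem follows by taking the least $n$ with $k_n\ge k$, because
$$\log_2k_n=(1+\alpha/2)n+O(\sqrt n),\qquad\log_2(\epsilon^2/T)=-2\alpha n+O(\sqrt n).$$

Suppose the claim fails, and write $k=k_n$ and $J=J_n$. Note that $H\le\delta^2$, that $kH\le1$, and that $|g|\le H$ on $J$.

A point $\pi=(w,t)\in J\times[1,2]$ has upper and lower *lifts* $\pi^\pm=(w,f(w)\pm t\epsilon)$. Both lifts satisfy $|z-xy|\le2H$ and multiply volumes by $\epsilon$. We identify a planar set $E$ with $E\times[1,2]$, and write $|\cdot|$ for measure.

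Let $\Gamma_0$ be the set of $\pi$ such that:

- $w$ lies in the core of a patch contained in $J$;
- $\pi^+$ lies in the cell of a type-1 head, called the *upper head* of $\pi$;
- $\pi^-$ lies in the cell of a type-2 head, called the *lower head* of $\pi$.

The assumed error bound gives $|\Gamma_0|\ge|J|/5-1/T\gtrsim1$.

#### Step 1: Cells meet the surface in long monotone strips

**Lemma A.4.** *Let $\Gamma\subset\Gamma_0$ with $|\Gamma|\gtrsim1$. There are $\Gamma'\subset\Gamma$ with $|\Gamma'|\gtrsim1$, and $X,\sigma>0$ with $\sigma X^2\ge T^2\delta^2$, such that the points of $\Gamma'$ with upper head $i$ lie in a strip*
$$\{x\in I_i,\ |y-\varphi_i(x)|\le\theta_i\}.$$
*Here $I_i$ is an interval of length at most $X$, $\varphi_i'\approx\sigma$, $\theta_i>0$, and $X\sum_i\theta_i\lesssim1$. The same holds for lower heads, with $-\varphi_i'\approx\sigma$.*

*Proof.* We use only that $|g|\le H$ on $J$. The reflection $(y,z)\mapsto(-y,-z)$ therefore reduces lower heads to upper heads.

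*Choosing rectangles.* Let $U_i\subset\Gamma$ be the set with upper head $i$. Discard those with $|U_i|<|\Gamma|/(2k)$. The rest have $|U_i|\ge\delta^{\alpha+1}$.

Choose an axis-parallel rectangle $R_i\subset J$, with sides $X_i,Y_i$, that maximizes $|U_i\cap R|/|R|^\gamma$. A maximizer exists because this ratio is at most $|R|^{1-\gamma}$. Put $V_i=U_i\cap R_i$. Comparison with $R=J$ gives $|V_i|\ge|U_i||V_i|^\gamma$, so
$$|V_i|\ge|U_i|^{1+2\gamma}\gtrsim|U_i|.$$
Let $\tau=\frac12100^{-1/\gamma}\approx1$. By maximality, a subrectangle of $R_i$ with relative area at most $2\tau$ contains at most $1/100$ of $V_i$.

*Conflicts.* Say that two points *conflict* if their coordinate differences satisfy $\Delta x\Delta y\le-16H$. At the midpoint of their upper lifts,
$$z-xy\le2H+\tfrac14\Delta x\Delta y\le-2H,$$
and hence $z-f\le-\epsilon$.

Let $\epsilon\beta_i$ be the volume of the part of cell $i$ over $J$ with $-2\le z\le f-\epsilon$. The error bound gives $\sum_i\beta_i\le1/T$. By convexity of the cell, the points of $V_i$ that conflict with a given point of $V_i$ have measure at most $8\beta_i$. Discard those $i$ with $\beta_i>|V_i|/1000$. Their sets $V_i$ have total measure at most $1000/T$, which is negligible.

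*The rectangles are large.* Rescale $R_i$ to the unit square and slice along the lines $x+y=\text{const}$. In each nonempty slice of $V_i$, fix a point. The points that do not conflict with it have $|\Delta x|<4\sqrt{H/|R_i|}$. For the others, use the midpoint map within the slice, whose Jacobian is $1/4$. Integrating over slices and scaling back gives
$$|V_i|\le16\sqrt{H|R_i|}+4\beta_i.$$
Thus $|R_i|\gtrsim1/(k^2H)\ge T^4\delta^2$. In particular, $|R_i|\ge T^2\delta^2\ge T^2H$.

*Finding the strip.* Draw four independent uniform points from $V_i$. With probability at least $1-6(0.02+0.008)>1/2$, every pair is free of conflict and has $|\Delta x|\ge\tau X_i$ and $|\Delta y|\ge\tau Y_i$. Since $\tau^2|R_i|>16H$, the four points then form a chain increasing in both coordinates.

By symmetry and Fubini, we can fix three points of $V_i$, separated in this way and with projections $w_1<w_2<w_3$, such that $[x_1,x_3]\times[y_1,y_3]$ contains at least $1/48$ of $V_i$. Keep only this part.

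Let $K_i$ be the convex hull of the upper lifts of $V_i$. Rescale $R_i$ to the unit square by an affine map of $\mathbb R^3$ preserving $z=xy$. This divides $z-xy$ by $|R_i|$ and volumes by $|R_i|^2$.

In these coordinates, the determinant with rows $(1,x,y,xy)$ at $w_1,w_2,w_3,w$ equals, up to sign,
$$D(w)=a(x-x_1)(y-y_3)-b(x-x_3)(y-y_1),$$
where $a=(x_3-x_2)(y_2-y_1)$ and $b=(x_2-x_1)(y_3-y_2)$ lie in $[\tau^2,1]$. The four lifts span a tetrahedron inside $K_i$, so on $V_i$,
$$|D(w)|\le6\operatorname{vol}(K_i)/|R_i|^2+O(H/|R_i|).$$

On $[x_1,x_3]\times[y_1,y_3]$, both $\partial_yD$ and $-\partial_xD$ lie in $[\tau^3,1]$, and $D(x,y_1)\le0\le D(x,y_3)$. So $D=0$ is a graph over $[x_1,x_3]$ with slope $\approx1$. The vertical distance from $w$ to this graph is at most $\tau^{-3}|D(w)|$. In the original coordinates we obtain a strip with
$$\varphi_i'\approx Y_i/X_i,\qquad X_i\theta_i\lesssim\operatorname{vol}(K_i)/|R_i|+H.\tag{2}$$

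*Summing the widths.* Since $X_i,Y_i\in[\delta^2,1]$, there are $O(n^2)\lesssim1$ dyadic classes $X_i\in(X/2,X]$, $Y_i\in(Y/2,Y]$. Keep the class of largest measure, and put $\sigma=Y/X$.

The hulls $K_i$ in this class are disjoint, because they lie in different cells. They also lie over $J$ in the region $|z-xy|\le XY+2H\le2XY$. Their total volume is therefore at most $4XY$. Now (2) gives $X\sum_i\theta_i\lesssim1+kH\lesssim1$. ∎

Apply the lemma first to upper heads and then to lower heads. We obtain a set $\Gamma$ with $|\Gamma|\gtrsim1$ carrying both structures, with parameters $(X,\sigma)$ and $(X',\sigma')$.

Take $\theta>0$ sufficiently small in terms of everything chosen so far. Cover each strip by *ribbons*
$$\{x\in I_i,\ l\theta\le y-\varphi_i(x)<(l+1)\theta\},\qquad l\in\mathbb Z.$$
There are $\lesssim1/(X\theta)$ upper ribbons and $\lesssim1/(X'\theta)$ lower ribbons. Assign to each point of $\Gamma$ the ribbon of its upper head and the ribbon of its lower head that contain it.

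#### Step 2: Crossing ribbons reproduce the local height

**Lemma A.5.** *After at most half of $\Gamma$ is removed, the two heads of every remaining point in a patch $P$ hit $\omega_P$.*

*Proof.* Put $r=\sqrt{\epsilon/\sigma}\le X$. Group the points of $\Gamma$ into blocks by their upper ribbon, the integer $\lfloor x/r\rfloor$, and the value $\omega_P$. There are $\lesssim L/(r\theta)$ blocks.

From each block, remove the points whose $x$-coordinate is within $r_0$ of its infimum or supremum over the block. This removes measure at most $2r_0\theta$ per block. For a suitable $r_0\approx r/L$, independent of $\theta$, the total removed is at most $|\Gamma|/4$.

Each remaining point has a companion on each side in its original block, with $r_0<|\Delta x|\le r$. Since $\theta$ is small, $\Delta y/\Delta x\approx\sigma$, and so
$$\epsilon/L^2\lesssim\Delta x\Delta y\lesssim\epsilon.\tag{3}$$
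Make the corresponding removal for lower ribbons, where $\Delta x\Delta y<0$.

Let a remaining point $\pi$ in $P$ have upper head $a$ and lower head $b$. Then $A=a-b$ is positive at $\pi^+$ and negative at $\pi^-$. So $A_3>0$, and the plane $z=\ell$ passes between the two lifts. With $\xi=x-x^*$ and $\eta=y-y^*$, equation (1) gives
$$|\xi\eta-c(A)+s\omega_P|\le2\epsilon.\tag{4}$$

The function $A$ is also positive at the upper lift of each upper companion, where $g$ has the same value $s\omega_P$. Hence
$$(\xi+\Delta x)(\eta+\Delta y)-c(A)+s\omega_P\ge-2\epsilon.$$
Together with (4), this gives $\eta\Delta x+\xi\Delta y+\Delta x\Delta y\ge-4\epsilon$.

If $\xi\eta>0$, choose the companion for which the first two terms are negative. The AM–GM inequality gives
$$2\sqrt{\xi\eta\,\Delta x\Delta y}\le4\epsilon+\Delta x\Delta y,$$
so $\xi\eta\lesssim L^2\epsilon$ by (3). If $\xi\eta<0$, the lower companions give $-\xi\eta\lesssim L^2\epsilon$ in the same way.

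By (4), $|c(A)-s\omega_P|\lesssim L^2\epsilon=s/T$. For large $\kappa$, the left side is therefore less than $s/2$. ∎

Replace $\Gamma$ by the remaining set.

#### Step 3: A few ribbons cross in many patches

The rest of the argument is symmetric in the two families, so assume $\sigma\le\sigma'$. Tile the plane by *windows* of width $u$ and height $v$, where
$$u=T\delta/\max(1,\sigma),\qquad v=T\delta\min(1,\sigma').$$
From the definitions and Lemma A.4,
$$\sigma\le v/u\le\sigma',\qquad\max(u,v)=T\delta\le1,\qquad u\le X,\qquad v\le\sigma'X'.$$

Ribbons are monotone. An upper ribbon therefore meets $\lesssim1+X/u+\sigma X/v\lesssim X/u$ windows, and a lower ribbon meets $\lesssim\sigma'X'/v$ windows.

Put $M=v/\theta$ and $M'=\sigma'u/\theta$. Let $N_W$ and $N'_W$ count the upper and lower ribbons meeting a window $W$. Summing over the $O(1/(uv))$ windows that meet $J$,
$$\sum_W\Big(1+\frac{N_W}M+\frac{N'_W}{M'}\Big)\lesssim\frac1{uv}\lesssim\sum_W\frac{|\Gamma\cap W|}{uv}.$$
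Each term on the right is at most $1$. Hence some window has
$$|\Gamma\cap W|\gtrsim uv,\qquad N_W\lesssim M,\qquad N'_W\lesssim M'.$$

Fix this window, and define the mass $\lambda(E)=|E\cap\Gamma\cap W|/(uv)$. We have four bounds.

- A patch has mass at most $\delta\min(u,v)/(uv)=1/T$.
- An upper ribbon meets a patch over an $x$-range of length $\lesssim\delta/\max(1,\sigma)$. Their intersection has mass $\lesssim1/(MT)$.
- Likewise, a lower ribbon meets a patch in mass $\lesssim1/(M'T)$.
- An upper and a lower ribbon have slopes of opposite sign, so they meet over an $x$-range of length $\lesssim\theta/\sigma'$. Their intersection has mass $\lesssim1/(MM')$.

Independently keep each upper ribbon meeting $W$ with probability $q=\sqrt T/M$, and each lower one with probability $q'=\sqrt T/M'$. Both are less than $1$ for small $\theta$. The expected number of kept ribbons is $\lesssim\sqrt T$.

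A point *survives* if both of its ribbons are kept. Let $Z_P$ be the surviving mass in $P$, divided by $qq'$. Then $\mathbb EZ_P=\lambda(P)$. Classifying pairs of points by the ribbons they share gives
$$\mathbb EZ_P^2\lesssim\lambda(P)\Big(\frac1T+\frac1{qMT}+\frac1{q'M'T}+\frac1{qq'MM'}\Big)\lesssim\frac{\lambda(P)}T.$$
By Cauchy–Schwarz, $\mathbb P(Z_P>0)\gtrsim T\lambda(P)$. The expected number of patches containing a survivor is therefore $\gtrsim T$.

The patches meeting $W$ have distinct indices modulo $2T$. By Lemma A.5, the heads of the kept ribbons hit $\omega_P$ for every patch containing a survivor. By Lemma A.3, the number of such patches is always at most $15$ times the number of kept ribbons.

Taking expectations gives $T\lesssim\sqrt T$, which is false for large $\kappa$. This proves the claim, and with it Theorem 3.3. ∎
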